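\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage[authoryear]{natbib}
\allowdisplaybreaks
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Non-Gaussian Innovations Square the Critical Dimension of Mean Tests for Linear Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We test whether the mean $\mu$ of a $p$-dimensional causal linear process is zero, using $n$ observations. The unknown scalar coefficients are of order $k^{-\beta}$, $\beta>1$, with sum bounded away from zero. The unknown covariance matrix has bounded norm and trace of order $p$, and the innovations are i.i.d.\ with four moments. For Gaussian innovations, the detection rate $\|\mu\|^2\asymp\sqrt p/n$ of independent data is attainable if and only if $p=O(n^{2\beta-2})$. We prove that for every fixed non-Gaussian law it is attainable if and only if $p=O(n^{4\beta-4})$. For regular densities, the minimax squared separations are $\sqrt p/n+pn^{-\beta}$ and $\sqrt p/n+pn^{1-2\beta}$, respectively. One statistic attains both rates, given only an upper bound on $\beta$. It uses sines of differenced observations as instruments. If the innovations have finite Fisher information, its studentized version has a Student null limit below the critical dimension.
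\end{abstract}

\section{Introduction}

Serial dependence affects a high-dimensional mean test through its centering. Each coordinate contributes a small autocovariance to the expectation of the statistic. These contributions add up in proportion to $p$, whereas the standard deviation grows only as $\sqrt p$. The dependence therefore limits the dimension in which a test can perform as it does for independent data.

For independent observations, the $L_2$ tests of \citet{BS} and \citet{CQ} detect $\|\mu\|^2$ of order $\sqrt p/n$, which is the optimal order in the Gaussian case \citep{IS}. Their extensions to time series are of two types. The first estimates the autocovariances and subtracts them. \citet{APR} did this for $M$-dependent Gaussian data. \citet{HWF} removed both restrictions for a causal linear process with coefficients $b_k=o(k^{-5})$, assuming $p=O(n)$. The second type discards products of observations that are close in time; see \citet{WS}, \citet{ZCQ} and \citet{Zhang}. These papers admit dependence structures beyond the linear model. In all five, the quantity being standardized is a quadratic form in the data. On the side of lower bounds, \citet{LGS} showed in a Gaussian changepoint problem that unknown temporal dependence adds a term linear in $p$ to the minimax rate.

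\citet{HWF} obtain their limit theorem by comparison with a Gaussian process, so the innovation law leaves no trace in it. We ask whether this is a feature of their model or only of the statistic: \emph{does the largest admissible dimension depend on the law of the innovations?}

It does, and it takes exactly two values. Suppose that $|b_k|\le L(1+k)^{-\beta}$ with $\beta>1$, under Assumptions 1--3 below. The largest dimension at which the rate $\sqrt p/n$ can be attained is of order $n^{2\beta-2}$ for Gaussian innovations. It is of order $n^{4\beta-4}$ for every other fixed law with four moments. No symmetry, density or non-zero cumulant of a given order is required. At the decay rate of \citet{HWF}, the two values are $n^8$ and $n^{16}$. Every quadratic statistic has a worst-case bias at least of the Gaussian order, whatever the innovation law, so the gain requires a different kind of statistic. The Gaussian case is elementary and serves as a benchmark. Our contribution is the non-Gaussian case.

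Several ingredients have a long history. \citet{KLR} characterized the normal law by the fact that no function of the residuals improves the sample mean, and \citet{ImS} used such functions to reduce the variance of least squares. Here they remove a bias. Identification through non-normality goes back to \citet{Rei}; for linear processes see \citet{LR} and \citet{GN}. The confounding of individual effects with serial correlation is familiar in panel data \citep{AB}. Our calibration combines a projection learned from part of the series, as in \citet{ZS}, with the batch $t$-statistic of \citet{IM}. We are not aware of earlier work in which non-Gaussianity changes the minimax rate of this problem.

Section 2 constructs the statistic and states the results. Section 3 gives examples, and Section 4 discusses limitations. The proofs are in the Appendix.

\section{Methods}

\subsection{Test statistic}

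We observe $X_1,\dots,X_n\in\R^p$ from a stationary series with mean $\mu$, and test
\[
H_0:\mu=0\qquad\text{versus}\qquad H_1:\mu\ne0 .
\]
The product of an early and a late average estimates $\|\mu\|^2$. It is biased because early innovations still influence the late average. We subtract from the early average a statistic that does not involve $\mu$, but has almost the same covariance with each early innovation. For non-Gaussian data, such a statistic can be built from differences of the observations.

Fix integers $K\ge2$ and $m\ge2$. Fix also a $C^\infty$ function $\psi\ge0$ with integral one and compact support in $(1/10,1/5)$. Write $(\nabla w)_t=w_{t+1}-w_t$ and define
\[
w_t=\frac{\psi(t/n)}{\sum_{u}\psi(u/n)},\qquad w^{(j)}=(n\nabla)^jw,\qquad \tilde w_t=w_{t-\lfloor 7n/10\rfloor},\qquad W_j=\sum_tw^{(j)}_tX_t .
\]
Put $v^{(0)}=w-\tilde w$, and $v^{(j)}=w^{(j)}$ for $j\ge1$. Each $v^{(j)}$ sums to zero.

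Let $h^1,h^2,\dots$ list all finite rational sequences, with repetitions allowed, so that $h^l$ is supported on $\{0,\dots,l\}$ and $\|h^l\|_1\le l$. With $\Delta X_t=X_t-X_{t-1}$, define the instruments
\[
D^l_t=\sum_kh^l_k\,\Delta^KX_{t-k},\qquad g^l_t=\sin D^l_t,\qquad G^l_j=\sum_tv^{(j)}_tg^l_t ,
\]
where the sine acts coordinatewise. They do not involve $\mu$, and $\E G_j^l=0$. We measure their strength by $\hat\Gamma_l=(n/p)W_1^\top G^l_1$. Let $\hat l$ be the smallest maximizer of $2^{-l}|\hat\Gamma_l|$ over $1\le l\le\log n$.

If the maximum is at most $1/\log\min(n,p)$, set $\hat\theta=0$. Otherwise let $\hat\theta\in\R^K$ solve
\begin{equation}\label{eq:iv}
W_{i+2}^\top\Big(W_0-\sum_{j=0}^{K-1}\theta_jG^{\hat l}_j\Big)=0,\qquad i=0,\dots,K-1,
\end{equation}
with $\hat\theta=0$ if this system is singular.

Finally, let $B_1,\dots,B_m$ be consecutive batches of $q=\lfloor n/(6m)\rfloor$ time points, starting at $\lceil 2n/5\rceil+1$. Let $V_r$ be the average of $X_t$ over $B_r$. We propose
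\[
T_r=\Big(W_0-\sum_{j=0}^{K-1}\hat\theta_jG_j^{\hat l}\Big)^{\!\top}V_r,\qquad
\bar T=\frac1m\sum_{r=1}^mT_r,\qquad
\hat\sigma^2=\frac{\sum_{r=1}^m(T_r-\bar T)^2}{m(m-1)} .
\]
For large $n$ these quantities use only $X_1,\dots,X_n$, and they cost $O(np\log^2n)$ operations.

\subsection{Main results}

We work in the model of \citet{HWF}, with a general decay exponent and no restriction on $p$. The constants $\beta>1$, $0<s_0\le1<L$ and $0<C_1\le1\le C_0$ are fixed.

\begin{description}
\item[Assumption 1.] $X_t=\mu+\Sigma^{1/2}\sum_{k\ge0}b_kZ_{t-k}$, where $\Sigma^{1/2}$ is the symmetric positive semi-definite root. The entries $Z_{t,j}$ are i.i.d.\ from a fixed law $F$ with mean zero, variance one and finite fourth moment $\mu_4$.
\item[Assumption 2.] $\|\Sigma\|_2\le C_0$ and $\tr(\Sigma)\ge C_1p$.
\item[Assumption 3.] $|b_k|\le L(1+k)^{-\beta}$ for all $k\ge0$, and $s=\sum_kb_k$ satisfies $|s|\ge s_0$.
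\end{description}
The next two assumptions are used only where they are named.
\begin{description}
\item[Assumption 4.] $F$ has an absolutely continuous density $f$ with $I_F=\int (f')^2/f<\infty$.
\item[Assumption 5.] $F$ has a positive density $f$, and $Q(x,y)=\int f(z-x)f(z-y)/f(z)\,dz$ is finite and of class $C^4$ near $(0,0)$.
\end{description}

Let $\Theta$ be the set of triples $(\mu,b,\Sigma)$ that satisfy Assumptions 2--3. All limits are taken as $\min(n,p)\to\infty$, along an arbitrary sequence of points of $\Theta$. They are therefore uniform over $\Theta$. Define
\[
\kappa=\begin{cases}\beta,&F=N(0,1),\\ 2\beta-1,&F\ne N(0,1),\end{cases}
\qquad\qquad \rho_{n,p}=\frac{\sqrt p}{n}+\frac{p}{n^{\kappa}} .
\]

\begin{Thm}\label{th:upper}
Under Assumptions 1--3, if $K\ge\beta$, then for each $r$,
\begin{equation}\label{eq:upper}
T_r=\|\mu\|^2+O_p\big(\rho_{n,p}+p^{-1/2}\|\mu\|^2\big).
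\end{equation}
Consequently, for every $\varepsilon>0$ there are $C$ and $N$ with the following property. For $n,p\ge N$, the test that rejects when $\bar T>C\rho_{n,p}$ has size at most $\varepsilon$, and has power at least $1-\varepsilon$ whenever $\|\mu\|^2\ge4C\rho_{n,p}$.
\end{Thm}

To state the converse, let
\[
\mathcal R(x)=\inf_{\delta}\Big\{\sup_{\Theta:\,\mu=0}\E\delta+\sup_{\Theta:\,\|\mu\|^2\ge x}\E(1-\delta)\Big\},
\]
where the infimum is over all tests, including those that use knowledge of $F$.

\begin{Thm}\label{th:lower}
Suppose that Assumptions 1--3 hold.
\begin{enumerate}
\item[(i)] There is $c>0$ such that $\mathcal R(cpn^{-\kappa})\to1$.
\item[(ii)] If Assumption 5 also holds, then for every $\varepsilon>0$ there is $c>0$ such that $\liminf\mathcal R(c\rho_{n,p})\ge1-\varepsilon$.
\end{enumerate}
\end{Thm}

By Theorems \ref{th:upper} and \ref{th:lower}(i), for every $F$ the rate $\sqrt p/n$ is attainable if and only if $p=O(n^{2\kappa-2})$. We call $n^{2\kappa-2}$ the critical dimension. Under Assumption 5, $\rho_{n,p}$ is the minimax squared separation in all regimes. The next result shows why quadratic statistics cannot satisfy the non-Gaussian bound on the bias.

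\begin{Prop}\label{pr:quad}
Under Assumptions 1--3, for any $F$ and all large $n$, every polynomial $P$ of degree at most two in the data satisfies
\[
\sup_\Theta\big|\E P-\|\mu\|^2\big|\ge\tfrac12(L-1)\,pn^{-\beta}.
\]
\end{Prop}

Below the critical dimension, the test can be calibrated without knowing the constant $C$ of Theorem \ref{th:upper}.

\begin{Thm}\label{th:null}
Under Assumptions 1--4 and $H_0$, if $K\ge\beta$ and $p=o(n^{2\kappa-2})$, then
\[
\bar T/\hat\sigma\xrightarrow{\ d\ }t_{m-1}.
\]
\end{Thm}

We therefore reject $H_0$ when $\bar T>t_{m-1,\alpha}\hat\sigma$, where $t_{m-1,\alpha}$ is the upper $\alpha$-quantile of Student's law. By \eqref{eq:upper}, the power of this test tends to one whenever $\|\mu\|^2/\rho_{n,p}\to\infty$.

\section{Examples}

Table \ref{tab} lists some critical dimensions. For $5/4<\beta<3/2$, the innovation law matters already when $p\asymp n$: the rate $\sqrt p/n$ is then out of reach for Gaussian innovations and attainable for all others.

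\begin{table}[h]
\centering
\caption{Critical dimension under Assumptions 1--3.}\label{tab}
\begin{tabular}{lccc}
\toprule
 & $\beta=4/3$ & $\beta=2$ & $\beta=5$\\
\midrule
Gaussian innovations & $n^{2/3}$ & $n^2$ & $n^8$\\
Any other innovation law & $n^{4/3}$ & $n^4$ & $n^{16}$\\
\bottomrule
\end{tabular}
\end{table}

The normal law and the standardized logistic and $t_\nu$ laws, $\nu>4$, satisfy Assumptions 4 and 5. Rademacher and uniform innovations satisfy neither, but Theorems \ref{th:upper} and \ref{th:lower}(i) still determine their critical dimension.

Any coefficient sequence allowed by \citet{HWF} satisfies Assumption 3 with $\beta=5$ and suitable $L$ and $s_0$. The centered Gamma law of shape four, used in their simulations, satisfies Assumption 4. For that law, Theorem \ref{th:null} gives a test of asymptotically exact size for all $p=o(n^{16})$, compared with their range $p=O(n)$.

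\section{Conclusion}

In the causal linear model with a common filter, the Gaussian law is the only innovation law with the smaller critical dimension. For any other law, the effect of the innovations inside the observation window can be removed. What remains is the effect of the innovations that precede the window, and the lower bound shows that this effect can imitate a mean exactly.

The results are asymptotic, and we report no numerical experiments. The constants depend on $F$ and cannot be uniform as $F$ approaches the normal law. The proofs use causality, the common filter and the symmetry of $\Sigma^{1/2}$. Coordinate-specific filters, sharp constants and the transition between the two rates for nearly Gaussian laws remain open.

\appendix

\section{Notations}

Write $S=\Sigma^{1/2}$, $\xi_u=SZ_u$ and $\tau=\tr(\Sigma)/p$. The letters $c$ and $C$ denote positive constants that do not depend on $n$, $p$ or the point of $\Theta$. A constant $C_l$ may also depend on the index $l$. We take $n$ large throughout, and we use repeatedly that $\E(\sum_ja_jZ_j)^4\le(\mu_4+3)\|a\|_2^4$.

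Filters vanish at negative indices. For a filter $a$ and weights $v$, put $(a\star v)_u=\sum_{k\ge0}a_kv_{u+k}$, and let $*$ denote ordinary convolution. Then
\[
\sum_tv_t(X_t-\mu)=\sum_u(b\star v)_u\xi_u,\qquad D^l_t=\sum_kd_k\xi_{t-k},\qquad d=d^l=h^l*\Delta^Kb .
\]
Here $\sum_kd_k=0$, $\|d\|_1\le Cl$ and $|d_k|\le C_l(1+k)^{-\beta}$. Summation by parts gives
\begin{equation}\label{eq:parts}
d\star v=(-1)^K(h^l*b)\star\nabla^Kv,\qquad\text{so that}\qquad \|d\star v^{(j)}\|_\infty\le Cl\,n^{-K-1}.
\end{equation}
For fixed $j$, the weights $w^{(j)}$ are supported in $(n/10,n/5)$, and $nw_t^{(j)}=\psi^{(j)}(t/n)+O(1/n)$. The weights $\tilde w$ and $\nabla^K\tilde w$ are supported in $(4n/5,9n/10)$.

We write $V_r=\mu+Y_r$, where $Y_r=\sum_uy^r_u\xi_u$ and $y^r=b\star(\one_{B_r}/q)$. Then
\begin{equation}\label{eq:y}
\|y^r\|_1\le C,\qquad\|y^r\|_\infty\le C/n,\qquad |y_u^r|\le Cn^{-\beta}\ \ (u\le n/5),\qquad y^r_u=0\ \ (u>3n/5).
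\end{equation}
The \emph{loading} of a random vector $H$ is the sequence $\Lambda_u(H)=p^{-1}\E(H^\top\xi_u)$. Thus
\[
\E\Big(H^\top\sum_uy_u\xi_u\Big)=p\sum_uy_u\Lambda_u(H),\qquad \Lambda(W_j)=\tau\,b\star w^{(j)},\qquad\Lambda(G_j^l)=\gamma\star v^{(j)},
\]
where $\gamma_k=p^{-1}\E\{(g^l_t)^\top\xi_{t-k}\}$.

\section{Important Lemmas}

The first two lemmas control variances. They use the Efron--Stein inequality \citep[Theorem 3.1]{BLM}: for a square-integrable function $\Phi$ of independent variables, $\Var\Phi\le\sum_u\E\Var_u\Phi$, where $\Var_u$ is the variance given all variables except the $u$th. It extends to countably many variables by martingale convergence.

\begin{Lem}\label{lem:slice}
Let $\xi=SZ$ be one innovation vector. Suppose that $|\Phi_i'(0)|\le a_i$ and
\[
|\Phi_i'(x+z)-\Phi_i'(x)|\le a_i(1+|x|)|z|\qquad\text{for all }x,z.
\]
Then $\Var\{\sum_i\Phi_i(\xi_i)\}\le C\sum_ia_i^2$.
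\end{Lem}

\begin{proof}
Put $\xi_i^j=\xi_i-S_{ij}Z_j$, which is independent of $Z_j$. The variance is at most $\sum_j\E\Delta_j^2$, where $\Delta_j=\sum_i\{\Phi_i(\xi_i)-\Phi_i(\xi_i^j)\}$. By Taylor's formula,
\[
\Big|\Delta_j-Z_j\sum_iS_{ij}\Phi_i'(\xi_i^j)\Big|\le Z_j^2\sum_ia_iS_{ij}^2(1+|\xi_i^j|).
\]
We take $L^2$ norms, use independence, and then replace $\xi_i^j$ by $\xi_i$ inside $\Phi_i'$. This gives
\[
\|\Delta_j\|_{L^2}\le\Big\|\sum_iS_{ij}\Phi_i'(\xi_i)\Big\|_{L^2}+C\sum_ia_iS_{ij}^2 .
\]
The squares of the first terms sum over $j$ to at most $C_0\sum_i\E\Phi_i'(\xi_i)^2\le C\sum_ia_i^2$. For the second terms,
\[
\sum_j\Big(\sum_ia_iS_{ij}^2\Big)^2\le\sum_j\Sigma_{jj}\sum_ia_i^2S_{ij}^2\le C_0^2\sum_ia_i^2.\qedhere
\]
\end{proof}

Let $H$ be a random vector with finite fourth moments, such that $H_i$ is a function of $(\xi_{u,i})_{u\in\Z}$. We say that $H$ has \emph{envelope} $\pi=(\pi_u)$ if the following holds for all $u$ and $i$. The first two derivatives of $H_i$ in $\xi_{u,i}$ are bounded, uniformly in that argument, by a function $A_{u,i}$ of $(Z_{u'})_{u'\ne u}$ with $\|A_{u,i}\|_{L^4}\le\pi_u$.

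For example, $W_j$ has envelope $|b\star w^{(j)}|$, and $G_j^l$ has envelope $(|d|+d^2)\star|v^{(j)}|$. These envelopes satisfy
\begin{equation}\label{eq:env}
\|\pi\|_2\le Cl^2n^{-1/2},\qquad\|\pi\|_\infty\le Cl^2n^{-1},
\end{equation}
with $l=1$ in the case of $W_j$.

\begin{Lem}\label{lem:var}
Let $H$ have mean zero and envelope $\pi$, and let $Y=\sum_uy_u\xi_u$. For every $a\in\R^p$,
\[
\Var(a^\top H)\le C\|a\|^2\|\pi\|_2^2,\qquad\Var(H^\top Y)\le Cp\,\|\pi\|_2^2\,\|y\|_2^2 .
\]
In particular, $\E H_i^2\le C\|\pi\|_2^2$ for each $i$.
\end{Lem}

\begin{proof}
Condition on $(Z_{u'})_{u'\ne u}$, and write $H_i(x)$ for the value of $H_i$ at $\xi_{u,i}=x$. Lemma \ref{lem:slice} gives $\Var_u(a^\top H)\le C\sum_ia_i^2A_{u,i}^2$. Summing over $u$ proves the first bound.

For the second bound, put $Y^u=Y-y_u\xi_u$ and $\Phi_i(x)=H_i(x)(Y_i^u+y_ux)$. These functions satisfy the conditions of Lemma \ref{lem:slice} with the constants
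\[
\tilde a_i=A_{u,i}(|Y_i^u|+2|y_u|)+|y_u|\,|H_i(0)| .
\]
We have $\|Y_i^u\|_{L^4}\le C\|y\|_2$. Also $|H_i(0)|\le|H_i|+A_{u,i}|\xi_{u,i}|$, whose $L^2$ norm is at most $C\|\pi\|_2$. Hence
\[
\E\tilde a_i^2\le C\big(\pi_u^2\|y\|_2^2+y_u^2\|\pi\|_2^2\big),
\]
and it remains to sum over $i$ and $u$.
\end{proof}

We next compute the loadings of the instruments. Let $\phi_i$ be the characteristic function of $\xi_{u,i}$, and put
\[
\chi_i(x)=\phi_i'(x)+\Sigma_{ii}\,x\,\phi_i(x).
\]
This is the measure of non-normality used by \citet{Tik}, and it vanishes identically when $F$ is Gaussian. For $d\in\ell^2(\Z)$ define
\[
e_k(d)=-\frac1p\sum_i\re\Big\{\chi_i(d_k)\prod_{k'\ne k}\phi_i(d_{k'})\Big\},\qquad\Gamma(d)=\sum_ke_k(d).
\]

\begin{Lem}\label{lem:load}
We have $|e_k(d)|\le Cd_k^2$. The functional $\Gamma$ is invariant under shifts and Lipschitz on bounded subsets of $\ell^2(\Z)$, uniformly in $p$ and $\Sigma$. For $d=d^l$ there is $\lambda$ with $|\lambda|\le C_0$ such that
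\[
\gamma_k=\lambda d_k+e_k(d),\qquad\sum_k\gamma_k=\Gamma(d).
\]
Moreover, if $K\ge\beta$, then
\begin{equation}\label{eq:late}
|(\gamma\star\tilde w)_u|\le C_l\,n^{-2\beta}\qquad\text{for }u\le3n/5 .
\end{equation}
\end{Lem}

\begin{proof}
The third moments of the $\xi_{u,i}$ are uniformly bounded, and $\phi_i''(0)=-\Sigma_{ii}$. Hence $\chi_i(0)=0$ and $|\chi_i'(x)|\le C|x|$, which gives the bound on $e_k$.

The product in $e_k$ equals $\E\exp(\mathrm i\sum_{k'\ne k}d_{k'}\xi_{k',i})$. It is therefore bounded by one and $\sqrt{C_0}$-Lipschitz in $d\in\ell^2$. Together with the bound on $\chi_i'$ and the Cauchy--Schwarz inequality, this gives the Lipschitz property. Shift invariance is clear.

By independence over time,
\[
\E(\xi_{t-k,i}\sin D^l_{t,i})=-\re\Big\{\phi_i'(d_k)\prod_{k'\ne k}\phi_i(d_{k'})\Big\}.
\]
Substituting $\phi_i'(x)=\chi_i(x)-\Sigma_{ii}x\phi_i(x)$ gives the formula for $\gamma_k$, with $\lambda=p^{-1}\sum_i\Sigma_{ii}\E\cos D^l_{t,i}$. Its sum is $\Gamma(d)$ because $\sum_kd_k=0$.

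For $u\le3n/5$, only lags $k\ge n/5$ contribute to \eqref{eq:late}. The part due to $e$ is thus at most $C_ln^{-2\beta}$. By the identity in \eqref{eq:parts}, the part due to $d$ is at most $C_ln^{-\beta}\|\nabla^K\tilde w\|_1\le C_ln^{-\beta-K}$.
\end{proof}

The following lemma is where non-Gaussianity enters. The coordinates of $\xi_u$ have different laws, and the point is that their contributions to $\Gamma$ cannot cancel.

\begin{Lem}\label{lem:strength}
Let $F\ne N(0,1)$. There are $x_0>0$, $c_0>0$ and an integer $N_0$, depending only on $F$, $C_0$ and $C_1$, such that for all $p$ and all $\Sigma$ satisfying Assumption 2,
\[
\max_{1\le N\le N_0}\big|\Gamma(x_0\one_{\{1,\dots,N\}})\big|\ge c_0 .
\]
\end{Lem}

\begin{proof}
\textbf{Step 1.} Let $\phi$ be the characteristic function of $F$, which has no zero in $[-1,1]$. Consider on this interval the continuous odd function
\[
J(x)=x+\re\{\phi'(x)/\phi(x)\}.
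\]
We show that $J$ has no zero in some interval $(0,x_1]$ with $x_1\le1$.

Let $Y$ be the difference of two independent variables with law $F$, so that $\phi_Y=|\phi|^2$. Cram\'er's theorem states that if a sum of two independent variables is normal, then so is each summand. Hence $Y$ is not normal. It is symmetric, and the normal law is determined by its moments. So there is a smallest $\nu\ge2$ for which $\E Y^{2\nu}\in(0,\infty]$ differs from the corresponding moment of $N(0,2)$.

Put $E(x)=\phi_Y(x)-e^{-x^2}$. The moments up to order $2\nu-2$ agree, so $E(x)=o(x^{2\nu-2})$. Let
\[
R_\nu(y)=(-1)^{\nu-1}\Big\{\sin y-\sum_{j=0}^{\nu-2}\frac{(-1)^jy^{2j+1}}{(2j+1)!}\Big\}.
\]
Then $0\le yR_\nu(y)\le y^{2\nu}/(2\nu-1)!$, and $R_\nu(y)/y^{2\nu-1}\to1/(2\nu-1)!$ as $y\to0$. It follows that
\[
x^{1-2\nu}\,\E\{YR_\nu(xY)\}\to\E Y^{2\nu}/(2\nu-1)!\qquad(x\downarrow0).
\]
This holds by dominated convergence if the moment is finite, and by Fatou's lemma otherwise. The same relation holds for $N(0,2)$.

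Now $\phi_Y'(x)=-\E\{Y\sin(xY)\}$, and the polynomial parts for the two laws coincide. Hence $|E'(x)|\ge cx^{2\nu-1}$ for small $x>0$. Since
\[
2\phi_Y(x)J(x)=\phi_Y'(x)+2x\phi_Y(x)=E'(x)+2xE(x)
\]
and $xE(x)=o(x^{2\nu-1})$, the claim follows.

\textbf{Step 2.} Put $x_0=x_1/\sqrt{C_0}$. Since $\phi_i(x)=\prod_j\phi(S_{ij}x)$ and $|S_{ij}|\le\sqrt{C_0}$,
\[
\re\frac{\chi_i(x_0)}{\phi_i(x_0)}=\sum_jS_{ij}J(S_{ij}x_0).
\]
By Step 1, all non-zero terms on the right have the same sign, for all $i$ and $j$.

The matrix $S$ is positive semi-definite, so $\tr S\ge C_1p/\sqrt{C_0}$. Therefore at least $C_1p/(2C_0)$ of its diagonal entries lie in $[C_1/(2\sqrt{C_0}),\sqrt{C_0}]$. Keeping only these entries, we obtain
\begin{equation}\label{eq:nocancel}
\Big|\frac1p\sum_i\re\frac{\chi_i(x_0)}{\phi_i(x_0)}\Big|\ge c .
\end{equation}

Finally, $|1-\phi_i(x_0)|\le C_0x_0^2/2\le1/2$. Thus $1/\phi_i(x_0)$ differs from $\sum_{k<N_0}\{1-\phi_i(x_0)\}^k$ by at most $2^{1-N_0}$. For a large fixed $N_0$, \eqref{eq:nocancel} remains true with $c/2$ after this replacement. The resulting average is a fixed real linear combination of the numbers
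\[
\frac1p\sum_i\re\{\chi_i(x_0)\phi_i(x_0)^{N-1}\}=-\frac1N\,\Gamma(x_0\one_{\{1,\dots,N\}}),\qquad1\le N\le N_0 .
\]
This proves the lemma.
\end{proof}

\begin{Lem}\label{lem:expand}
Let $K\ge\beta$, and let $a$ be a filter with $|a_k|\le C(1+k)^{-\beta}$. Put $\omega=n^{-(\beta-1)/K}$ and $M_j(a)=n^{-j}\sum_{k\le n}\binom kja_k$. Then $M_j(a)=O(\omega^j)$ for $0\le j<K$, and for each fixed $i$,
\[
\Big\|a\star w^{(i)}-\sum_{j=0}^{K-1}M_j(a)\,w^{(i+j)}\Big\|_1=O(n^{1-\beta}).
\]
In particular, $\|a\star w^{(i)}-(\sum_ka_k)w^{(i)}\|_1\to0$.
\end{Lem}

\begin{proof}
For $k\le n$ we have $(k/n)^j\le\omega^jk^{j(\beta-1)/K}$. The exponent of $k$ is smaller than $\beta-1$, which gives the bound on $M_j$.

Newton's formula states that
\[
v_{u+k}=\sum_{j<K}\binom kj(\nabla^jv)_u+\sum_{t=0}^{k-K}\binom{k-1-t}{K-1}(\nabla^Kv)_{u+t}.
\]
The coefficients in the last sum add up to $\binom kK$. For $v=w^{(i)}$, this remainder therefore has $\ell^1$ norm $O\{(k/n)^K\}$. Since $K\ge\beta$, we have $\sum_{k\le n}|a_k|(k/n)^K=O(n^{1-\beta})$. The lags $k>n$ contribute $O(n^{1-\beta})$ as well.
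\end{proof}

\subsection{Proof of Theorem \ref{th:upper}}

It suffices to prove \eqref{eq:upper} along a further subsequence of any given subsequence. The sequences $b$ allowed by Assumption 3 form a compact subset of $\ell^1$. We may thus assume that $b\to b^\infty$ in $\ell^1$, that $s\to s^\infty\ne0$, and that $\Gamma(d^l)\to\Gamma_l^\infty$ for every $l$.

Part 1 treats the choice of the instrument. Part 2 constructs ideal coefficients $\theta^*$, and Part 3 compares them with $\hat\theta$.

\subsubsection{Part 1}

Fix $l$, $i\ge1$ and $j\ge0$. Then $\E W_i=0$, and
\[
\E\Big(\frac npW_i^\top G_j^l\Big)=n\sum_u(b\star w^{(i)})_u(\gamma\star v^{(j)})_u .
\]
Both sequences on the right are $O(1/n)$ in $\ell^\infty$ and $O(1)$ in $\ell^1$. By \eqref{eq:late}, the contribution of $\tilde w$ tends to zero. Lemma \ref{lem:expand} then identifies the limit of the mean. By Lemma \ref{lem:var} and \eqref{eq:env}, the variance is at most $Cl^4/p$. Hence
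\begin{equation}\label{eq:gram}
\frac npW_i^\top G_j^l\xrightarrow{\ P\ }s^\infty\,\Gamma_l^\infty\int\psi^{(i)}\psi^{(j)} .
\end{equation}
Lemma \ref{lem:var} and the Cauchy--Schwarz inequality also give $\E|\hat\Gamma_l|\le Cl^2$ for all $l\le\log n$.

\emph{Gaussian $F$.} Here $\gamma=\lambda d$. By \eqref{eq:parts} and the variance bound, $\E|\hat\Gamma_l|\le Cl^2(n^{-K}+p^{-1/2})$. Summing with weights $2^{-l}$, we see that $\hat\theta=0$ with probability tending to one. On this event $T_r=W_0^\top V_r$.

By \eqref{eq:y}, the mean of $W_0^\top V_r$ is $\|\mu\|^2+O(pn^{-\beta})$. By Lemma \ref{lem:var}, its standard deviation is $O(\sqrt p/n+\|\mu\|/\sqrt n)$. Since
\begin{equation}\label{eq:amgm}
2\|\mu\|/\sqrt n\le\sqrt p/n+\|\mu\|^2/\sqrt p,
\end{equation}
this proves \eqref{eq:upper} in the Gaussian case.

\emph{Non-Gaussian $F$.} We first show that $\Gamma_l^\infty\ne0$ for some $l$. Passing to a subsequence, we may assume that the maximum in Lemma \ref{lem:strength} is always attained at the same $N$.

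The function $(1-z)^K\sum_kb_k^\infty z^k$ is a non-zero element of the Hardy space $H^2$. It therefore vanishes only on a null subset of the unit circle \citep[Theorem 17.18]{Rud}. By Parseval's identity, a sequence orthogonal to all shifts of $\Delta^Kb^\infty$ must then be zero. These shifts consequently span a dense subspace of $\ell^2(\Z)$.

So $x_0\one_{\{1,\dots,N\}}$ can be approximated arbitrarily well by $h*\Delta^Kb^\infty$, with $h$ finitely supported and rational. A shift of $h$ equals some $h^l$, and $d^l\to h^l*\Delta^Kb^\infty$ in $\ell^2$. The shift invariance and Lipschitz property in Lemma \ref{lem:load} give $|\Gamma_l^\infty|\ge c_0/2$ for a suitable $l$.

By \eqref{eq:gram}, $2^{-\hat l}|\hat\Gamma_{\hat l}|$ now exceeds a positive constant with probability tending to one. In particular it exceeds the threshold $1/\log\min(n,p)$. A fixed index with $\Gamma_l^\infty=0$ is selected with probability tending to zero. Moreover,
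\[
\E\max_{l_0<l\le\log n}2^{-l}|\hat\Gamma_l|\le C\sum_{l>l_0}2^{-l}l^2 .
\]
Hence, for every $\varepsilon>0$, there is a finite set $\mathcal L$ of indices with $\Gamma^\infty_l\ne0$ such that
\begin{equation}\label{eq:select}
\liminf\PP(\hat l\in\mathcal L)\ge1-\varepsilon .
\end{equation}
It is thus enough to prove \eqref{eq:upper} for the statistic built from one fixed $l$ with $\Gamma_l^\infty\ne0$. From now on we omit $l$, and constants may depend on it.

\subsubsection{Part 2}

Lemma \ref{lem:expand} applies to both $b$ and $\gamma$, and $M_0(\gamma)\to\Gamma^\infty\ne0$. Define the non-random vector $\theta^*$ by the triangular system
\[
\sum_{i=0}^j\theta_i^*M_{j-i}(\gamma)=\tau M_j(b),\qquad j=0,\dots,K-1 .
\]
By induction, $\theta_j^*=O(\omega^j)$. Put
\[
U^*=W_0-\sum_j\theta_j^*G_j,\qquad R=\tau\,b\star w-\sum_j\theta_j^*\,\gamma\star w^{(j)} .
\]
Then $\E U^*=\mu$, the envelope of $U^*$ satisfies \eqref{eq:env}, and $\Lambda(U^*)=R+\theta_0^*\,\gamma\star\tilde w$.

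Expand $R$ by Lemma \ref{lem:expand}. The terms $w^{(j)}$ with $j<K$ cancel. Each remaining term has a coefficient $\theta_i^*M_j(\gamma)$ with $i+j\ge K$, which is $O(\omega^K)=O(n^{1-\beta})$. By causality, $R_u=0$ for $u>n/5$. Thus
\[
\|R\|_1=O(n^{1-\beta}),\qquad\operatorname{supp}R\subset(-\infty,n/5].
\]
Combining this with \eqref{eq:y} and \eqref{eq:late} gives the main bias bound,
\begin{equation}\label{eq:bias}
|\E(U^{*\top}Y_r)|\le Cp\,\big(n^{-\beta}\,n^{1-\beta}+n^{-2\beta}\big)=O(pn^{1-2\beta}).
\end{equation}
In the same way, using $\|b\star w^{(i)}\|_\infty=O(1/n)$ and $\|\gamma\star w^{(j)}\|_1=O(1)$,
\begin{equation}\label{eq:bias2}
\E(U^{*\top}W_i)=O(pn^{-\beta})\quad(i\ge1),\qquad\E(G_j^\top Y_r)=O(pn^{-\beta}).
\end{equation}
Lemma \ref{lem:var} and \eqref{eq:bias} yield
\begin{equation}\label{eq:oracle}
U^{*\top}V_r=\|\mu\|^2+O_p\big(pn^{1-2\beta}+\sqrt p/n+\|\mu\|/\sqrt n\big).
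\end{equation}

\subsubsection{Part 3}

Let $\hat A_{ij}=(n/p)W_{i+2}^\top G_j$ for $0\le i,j<K$. By \eqref{eq:gram} and integration by parts,
\[
\hat A_{ij}\xrightarrow{\ P\ }-s^\infty\,\Gamma^\infty\int\psi^{(i+1)}\psi^{(j+1)} .
\]
The functions $\psi',\dots,\psi^{(K)}$ are linearly independent, since a non-zero function of compact support solves no non-trivial homogeneous linear differential equation with constant coefficients. The limit matrix is therefore invertible.

Put $\delta_n=n^{1-\beta}+p^{-1/2}+\sqrt n\,\|\mu\|/p$. By \eqref{eq:bias2} and Lemma \ref{lem:var},
\[
\frac npW_{i+2}^\top U^*=O_p(\delta_n),\qquad\frac npG_j^\top V_r=O_p(\delta_n).
\]
The system \eqref{eq:iv} says that the $i$th entry of $\hat A(\hat\theta-\theta^*)$ is $(n/p)W_{i+2}^\top U^*$. Hence $\hat\theta-\theta^*=O_p(\delta_n)$, and
\begin{equation}\label{eq:plug}
T_r-U^{*\top}V_r=-\sum_j(\hat\theta_j-\theta_j^*)\,G_j^\top V_r=O_p\Big(\frac pn\,\delta_n^2\Big)=O_p\Big(pn^{1-2\beta}+\frac1n+\frac{\|\mu\|^2}p\Big).
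\end{equation}
Now \eqref{eq:amgm}, \eqref{eq:oracle} and \eqref{eq:plug} prove \eqref{eq:upper}.

The bound holds along every sequence in $\Theta$. For each $\varepsilon$ there are therefore $C$ and $N$ such that, for $n,p\ge N$ and all points of $\Theta$,
\[
\PP\Big\{\big|\bar T-\|\mu\|^2\big|\le C\big(\rho_{n,p}+p^{-1/2}\|\mu\|^2\big)\Big\}\ge1-\varepsilon .
\]
Enlarging $N$ so that $CN^{-1/2}<1/2$ gives the statement about the test. \qed

\subsection{Proof of Theorem \ref{th:lower} and Proposition \ref{pr:quad}}

We take $\Sigma=I_p$. Suppose that a null law of the data equals a mixture of laws in $\Theta$ with a random mean $\mu$. Then $\mathcal R(x)\ge\PP(\|\mu\|^2\ge x)$. Parts 1 and 2 construct such mixtures.

\subsubsection{Part 1}

Let $F$ be arbitrary and $a=L(2n+1)^{-\beta}$. Consider the null model with $b_0=1$, $b_1=\dots=b_{2n}=a$ and $b_k=0$ for $k>2n$. Define
\[
\mu=a\sum_{u=1-n}^0Z_u,\qquad Z_u'=\begin{cases}Z_u,&u\ge1,\\Z_{u-n},&u\le0.\end{cases}
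\]
The sequence $Z'$ has the same law as $Z$ and is independent of $\mu$. For $1\le t\le n$,
\[
Z_t+a\sum_{k=1}^{2n}Z_{t-k}=\mu+Z_t'+a\sum_{k=1}^nZ'_{t-k}.
\]
Both filters satisfy Assumption 3, so the null law is a mixture of the required kind. The coordinates of $\mu$ are i.i.d., with variance $na^2$ and fourth moment $O(n^2a^4)$. Hence $\|\mu\|^2/(pna^2)\to1$ in probability. Since $na^2\asymp n^{1-2\beta}$, this proves (i) for non-Gaussian $F$.

\subsubsection{Part 2}

Let $a=(L-1)n^{-\beta}$, with $n$ so large that $na\le1$. For $x=(x_0,\dots,x_{n-1})$, extended by zero, consider the map
\[
x_j\mapsto\frac{a-\sum_kx_kx_{k+j}}{1+\one_{\{j=0\}}},\qquad0\le j<n .
\]
It is continuous and sends $[0,a]^n$ into itself. By Brouwer's theorem it has a fixed point $x$. The filter $b_k=\one_{\{k=0\}}+x_k$ satisfies Assumption 3, and
\[
\sum_kb_kb_{k+j}=\one_{\{j=0\}}+a,\qquad0\le j<n .
\]
The null model with this filter thus has the same first and second moments as $X_t=\mu+Z_t$, $1\le t\le n$. Here $\mu$ is any random vector independent of $Z$ with mean zero and covariance $aI_p$.

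If $F$ is Gaussian, take $\mu\sim N(0,aI_p)$. The two laws then coincide, and $\|\mu\|^2/(pa)\to1$ in probability. This completes the proof of (i).

For arbitrary $F$, take $\mu$ uniform on $\{\pm\sqrt a\}^p$. A polynomial of degree at most two has the same expectation under the null model and under the mixture. The values of $\|\mu\|^2$ are $0$ and $pa$, respectively, which proves Proposition \ref{pr:quad}.

\subsubsection{Part 3}

We use the standard second-moment argument \citep{IS}. Let $X_t=\mu+Z_t$, with $\mu$ uniform on $\{\pm\eta\}^p$ and $\eta^2=c/(n\sqrt p)$. Then $\|\mu\|^2=c\sqrt p/n$. The second moment of the likelihood ratio against $\mu=0$ is $\{\E Q(\epsilon\eta,\epsilon'\eta)^n\}^p$, where $\epsilon$ and $\epsilon'$ are independent random signs.

Since $Q(x,0)=Q(0,y)=1$, Assumption 5 gives $Q(x,y)=1+xyQ_1(x,y)$ with $Q_1$ of class $C^2$. At $(\epsilon\eta,\epsilon'\eta)$ we therefore have $Q-1=O(\eta^2)$ and $\E(Q-1)=O(\eta^4)$. As $n\eta^2\to0$,
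\[
\E Q^n\le\E e^{n(Q-1)}\le1+Cn^2\eta^4=1+Cc^2/p .
\]
The second moment is thus at most $e^{Cc^2}$, so $\mathcal R(c\sqrt p/n)\ge1-(e^{Cc^2}-1)^{1/2}$. The function $\mathcal R$ is non-increasing, and $\rho_{n,p}\le2\max(\sqrt p/n,\,pn^{-\kappa})$. Together with (i), this proves (ii). \qed

\subsection{Proof of Theorem \ref{th:null}}

We pass to a subsequence as in the proof of Theorem \ref{th:upper}. If $F$ is non-Gaussian, fix $l$ with $\Gamma_l^\infty\ne0$. If $F$ is Gaussian, put $\theta^*=0$ and $U^*=W_0$. The condition on $p$ means that $pn^{-\kappa}=o(\sqrt p/n)$. Under $H_0$, the bounds \eqref{eq:bias} and \eqref{eq:plug}, or their Gaussian counterparts in Part 1 of that proof, give
\begin{equation}\label{eq:red}
T_r=U^{*\top}Y_r+o_p(\sqrt p/n),\qquad\E(U^{*\top}Y_r)=o(\sqrt p/n).
\end{equation}
Part 1 below replaces the two factors by independent ones. Part 2 shows that the first factor does not degenerate, and Part 3 applies a conditional central limit theorem.

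\subsubsection{Part 1}

Let $\mathcal I=\{u:n/5<u\le3n/5\}$ and $\mathcal G=\sigma(Z_u:u\notin\mathcal I)$. Put
\[
Y_r^\circ=\sum_{u\in\mathcal I}y_u^r\xi_u,\qquad D_t^{\mathcal I}=\sum_{u\in\mathcal I}d_{t-u}\xi_u .
\]
Let $H$ be the centered version of
\[
\theta_0^*\sum_t\tilde w_t\big\{\sin D_t-\sin(D_t-D_t^{\mathcal I})\big\}.
\]
Then $U^\circ=U^*-H$ is $\mathcal G$-measurable, and $Y_r^\circ$ is independent of $\mathcal G$.

For $u\in\mathcal I$, the first two derivatives of $H_i$ in $\xi_{u,i}$ are $O(n^{-\beta})$. For $u\notin\mathcal I$, they are bounded by $C\sum_t\tilde w_t|d_{t-u}|\,|D^{\mathcal I}_{t,i}|$. This bound does not involve $Z_u$, and $\|D^{\mathcal I}_{t,i}\|_{L^4}=O(n^{1/2-\beta})$ on the support of $\tilde w$. So $H$ has an envelope with $\|\pi\|_2^2=O(n^{1-2\beta})=o(1/n)$. By \eqref{eq:y}, we also have $\sum_{u\notin\mathcal I}(y_u^r)^2=O(n^{-\beta})=o(1/n)$.

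Now consider
\[
U^{*\top}Y_r-U^{\circ\top}Y_r^\circ=H^\top Y_r^\circ+U^{*\top}(Y_r-Y_r^\circ).
\]
By Lemma \ref{lem:var}, its variance is $o(p/n^2)$. Its mean equals $\E(U^{*\top}Y_r)$. With \eqref{eq:red}, we obtain
\begin{equation}\label{eq:dec}
T_r=U^{\circ\top}Y_r^\circ+o_p(\sqrt p/n),\qquad\E\|U^*-U^\circ\|^2=o(p/n).
\end{equation}

\subsubsection{Part 2}

We show that for some $c>0$,
\begin{equation}\label{eq:nondeg}
\PP\big(\|SU^\circ\|^2\ge cp/n\big)\to1 .
\end{equation}
By \eqref{eq:dec}, it suffices to prove this for $U^*$.

By stationarity and \eqref{eq:parts}, the expected derivative of $U_i^*$ in $\xi_{u,i}$ is $(b\star w)_u+O(n^{-K-1})$, uniformly in $u$ and $i$. Let $\varsigma=-f'/f$. Integration by parts under Assumption 4 gives
\[
\E\{(SU^*)_j\,\varsigma(Z_{u,j})\}=\E\frac{\partial(SU^*)_j}{\partial Z_{u,j}}=\Sigma_{jj}\big\{(b\star w)_u+O(n^{-K-1})\big\}.
\]
The sum of these numbers over $1\le u\le n$ is $\Sigma_{jj}\{s+o(1)\}$. The variable $\sum_{u=1}^n\varsigma(Z_{u,j})$ has mean zero and variance $nI_F$. By the Cauchy--Schwarz inequality, $\E(SU^*)_j^2\ge c\Sigma_{jj}^2/n$. Since $\sum_j\Sigma_{jj}^2\ge C_1^2p$, we get $\E\|SU^*\|^2\ge cp/n$.

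For the variance, let $\pi$ be the envelope of $U^*$, whose derivative bounds are non-random. Let $U^u$ be the value of $U^*$ at $Z_u=0$, and put $\Delta_u=U^*-U^u$. Then $|\Delta_{u,i}|\le\pi_u|\xi_{u,i}|$ and $\E\|U^u\|^2\le Cp/n$. Write
\[
\|SU^*\|^2=\|SU^u\|^2+2\Delta_u^\top\Sigma U^u+\|S\Delta_u\|^2 .
\]
We apply Lemma \ref{lem:slice} conditionally to the middle term, and bound the last term by its second moment. This gives
\[
\E\Var_u\|SU^*\|^2\le C\big(\pi_u^2\,p/n+\pi_u^4\,p^2\big).
\]
By \eqref{eq:env}, $\Var\|SU^*\|^2\le C(p/n^2+p^2/n^3)=o(p^2/n^2)$. Chebyshev's inequality now proves \eqref{eq:nondeg}.

\subsubsection{Part 3}

On the event $SU^\circ\ne0$, put $\zeta_u=(SU^\circ)^\top Z_u/\|SU^\circ\|$ for $u\in\mathcal I$. Given $\mathcal G$, these variables are i.i.d.\ with mean zero, variance one and fourth moment at most $\mu_4+3$. Moreover,
\[
\frac{\sqrt q\;U^{\circ\top}Y_r^\circ}{|s|\,\|SU^\circ\|}=\sum_{u\in\mathcal I}\frac{\sqrt q\,y_u^r}{|s|}\,\zeta_u .
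\]
We have
\[
\sqrt q\,\Big\|y^r-\frac sq\one_{B_r}\Big\|_2\le\sum_k|b_k|\sqrt{2\min(k/q,1)}\to0 .
\]
The $m$ coefficient vectors are therefore asymptotically orthonormal, and their entries are $O(n^{-1/2})$. By Lyapunov's theorem, the conditional law of the $m$ sums converges to $N(0,I_m)$, uniformly in $U^\circ$.

The index $\hat l$ and the event that the threshold is exceeded depend only on $Z_u$ with $u\le n/5$. They are thus $\mathcal G$-measurable, and the conditional limit is unaffected by the selection. In the non-Gaussian case we use \eqref{eq:select} and sum over the events $\{\hat l=l\}$, $l\in\mathcal L$. In the Gaussian case, $\hat\theta=0$ with probability tending to one.

By \eqref{eq:dec} and \eqref{eq:nondeg}, in both cases $(T_1,\dots,T_m)$, divided by a common positive random factor, converges in law to $N(0,I_m)$. The ratio $\bar T/\hat\sigma$ is invariant under this scaling, and the continuous mapping theorem completes the proof. \qed

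\end{document}
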